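# A Plurality Is Not Enough: Exact Limits of Basis Voting When the Truncation Level Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis voting estimates an exposure effect under spatial confounding by letting each spatial basis function nominate a value. It assumes that the valid functions form the largest group among the first $d$, for every $d$ beyond some $d_0$. Its consistency guarantee requires choosing $d\ge d_0$, although $d_0$ is unknown. We show that no use of the data removes this requirement. If the exposure has an infinite, absolutely convergent basis expansion and the errors have a density, the plurality rule identifies the effect but admits no pointwise consistent estimator. We then determine exactly what a stronger plurality buys. Suppose that the valid share of the vote eventually exceeds $\phi(q)$ by some positive amount, where $q$ is the largest rival share and $\phi$ is a known margin function. Then the shortest list of estimates that always contains a consistent one has length
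$$L=\sup\{k:\phi(0)+\phi(\phi(0))+\dots+\phi^{\circ k}(0)<1\},$$
and the best guaranteed asymptotic success probability of a single randomized estimate is $1/L$. In particular, a known lower bound on the valid share yields consistency exactly when it is at least $1/2$, and a known lower bound on the winning lead does so exactly when it is at least $1/3$. For finite $L$ we construct an optimal list without knowing $d_0$. Its correct entry is asymptotically normal, with variance within any prescribed factor $1+\eta$ of the oracle variance.

## 1 Introduction

When a spatial exposure and an unmeasured spatial confounder both affect an outcome, the exposure effect can be recovered only if some variation in the exposure is free of confounding. Most methods assume that this variation lies at fine spatial scales (Paciorek, 2010; Keller and Szpiro, 2020; Guan et al., 2023). Burman, Ogburn and Datta (2025) avoid that assumption by *basis voting*. They expand both fields in an orthonormal basis, compute one candidate estimate from each basis function, and report the mode of the candidates. Identification comes from a plurality rule adapted from the instrumental variable (IV) literature (Hartwig et al., 2017; Guo et al., 2018).

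The spatial setting differs from the usual IV setting in having infinitely many candidates. The plurality rule is therefore imposed on the first $d$ basis functions for all $d\ge d_0$, and consistency is established for fixed $d\ge d_0$. Because $d_0$ is unknown, Burman et al. (2025) suggest increasing $d$ until the estimates settle, and they report simulations in which $d$ grows with the sample size. Burman, Datta and Ogburn (2026) subsequently obtained root-$n$ inference for the mode with a vanishing bandwidth, again for a fixed number of candidates. It is natural to expect that a slowly growing or data-driven $d$ would remove the dependence on $d_0$.

In this work, we show that it cannot, for basis voting or for any other method. We assume that the exposure has an infinite, absolutely convergent expansion and that the errors have a density. Then every estimator that is consistent under the *majority* rule fails at some fixed distribution in which 49% of the basis functions are valid and no two invalid ones agree (Theorem 1).

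Our main contribution is to measure this obstruction exactly under the same assumptions. For a general family of strengthened plurality rules, we find the smallest number of estimates that must be reported for one of them to be consistent, and the best success probability of any shorter list (Theorems 2–4). The answer is the number of successive winners that fit into the electorate when each must defeat the previous one. A single consistent estimator exists only if the rule implies a *quorum*: a known share that the valid group stays above and no rival does.

The closest earlier positive results use additional information. DecoR (Schur and Peters, 2024) takes a bound on the number of confounded frequencies as input. Lin et al. (2024) allow a growing number of instruments under a separation condition. On the negative side, Guo (2023) shows that nearly valid instruments undermine inference after selection. That is a failure of uniformity, whereas ours is a failure of consistency at a fixed distribution with invalid candidates bounded away from the truth. Datta and Stein (2025) and Huang (2026) prove impossibility results for spatial confounding through equivalence of Gaussian measures. In our setting, an infinite sample determines the effect exactly.

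Our tools have a long history. Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994); see also Boeken et al. (2026). From this literature we take the use of the Baire category theorem. Our estimator ranks refutable hypotheses, as in Gold (1967) and Dembo and Peres (1994). The link between list length and success probability is familiar in inductive inference (Pitt, 1989; Charikar, Pabbaraju and Tewari, 2025), and lists are standard in robust estimation with a minority of good data (Charikar, Steinhardt and Valiant, 2017). To our knowledge, the impossibility under the plurality rule, the formula for the list length and the matching procedure are new.

Section 2 gives the model and the voting rules. Section 3 presents the lower bounds, and Section 4 constructs the estimator that attains them. Section 5 discusses the scope of the results. All proofs are in the supplement.

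## 2 Problem Setup and Assumptions

Let $S_1,\dots,S_n$ be independent locations with density $f_S$ on a compact domain $\mathcal D$. We observe $S_i$, $X_i=X(S_i)$ and
$$Y_i=\beta X(S_i)+U(S_i)+\epsilon_i .$$
The exposure $X$ and the unmeasured confounder $U$ are fixed functions. Let $h_1,h_2,\dots$ be an orthonormal basis of $L^2(f_S)$, and write $X=\sum_j\alpha_jh_j$ and $U=\sum_ju_jh_j$.

**Assumption 1 (Model).** *The functions $X$, $U$ and $h_j$ are continuous, and $\alpha_j\ne0$ for every $j$. The errors are i.i.d., independent of the locations, with mean zero and variance $\sigma^2\in(0,\infty)$.*

If the support of $X$ is some other known infinite set of indices, only those indices vote, and just the notation changes. The next assumption is needed only for the lower bounds.

**Assumption 2 (Regularity).** *We have $\sum_j|\alpha_j|\,\|h_j\|_\infty<\infty$, and the errors have a Lebesgue density.*

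Both assumptions hold, for example, with the cosine basis on $[0,1]$, $\alpha_j=2^{-j}$ and Gaussian errors. The parameter is $\theta=(\beta,U)$. The exposure, the design density and the error law are held fixed, and our lower bounds allow the analyst to know all three.

Put $r_j=u_j/\alpha_j$ and $\rho_j=\beta+r_j$. The regression function is $\mu=\beta X+U=\sum_j\rho_j\alpha_jh_j$, so the distribution of the data determines $\rho=(\rho_j)$. A *bloc* is a maximal set of indices with a common value of $\rho_j$. The valid bloc is $O=\{j:u_j=0\}$, and all other blocs are *rivals*.

Following Burman et al. (2026), we allow known voting weights $v_j>0$, which we take to be bounded. Basis voting uses $v_j=1$. With $[d]=\{1,\dots,d\}$ and $V_d=\sum_{j\le d}v_j$, define the shares
$$w_d(B)=\frac1{V_d}\sum_{j\in B\cap[d]}v_j,\qquad p_d=w_d(O),\qquad q_d=\max_{B\text{ a rival}}w_d(B),$$
where $q_d=0$ if there is no rival. The *plurality rule* is the class
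$$\Theta_{\rm PR}=\{\theta:\text{there is a }d_0\text{ such that }p_d>q_d\text{ for all }d\ge d_0\}.$$
For equal weights this is Assumption 2 of Burman et al. (2025). At most one bloc can eventually be the strict winner, so $\beta$ is identified on $\Theta_{\rm PR}$.

We describe stronger pluralities by the share needed to beat a rival of a given size.

**Definition 1.** *A margin function is a nondecreasing, right-continuous map $\phi:[0,\infty)\to[0,\infty)$ with $\phi(q)\ge q$ and $\phi(0)<1$. It defines the class*
$$\Theta_\phi=\Big\{\theta:\liminf_{d\to\infty}\{p_d-\phi(q_d)\}>0\Big\}\subseteq\Theta_{\rm PR}.$$
*Its levels are $t_0=0$ and $t_k=\phi(t_{k-1})$. Its depth is*
$$L(\phi)=\sup\{k\ge1:t_1+\dots+t_k<1\}.$$

Thus $t_1$ is the share needed to win unopposed, $t_2$ is the share needed to beat such a winner, and so on. The levels are nondecreasing, and the depth is infinite exactly when $\phi(0)=0$. Table 1 gives examples.

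| Knowledge about the shares | $\phi(q)$ | $L(\phi)$ | $L(\phi)=1$ |
|---|---|---|---|
| Valid share exceeds $\kappa$ times any rival share | $\kappa q$ | $\infty$ | never |
| Valid bloc leads, with share above $\pi$ | $\max(\pi,q)$ | $\lceil1/\pi\rceil-1$ | iff $\pi\ge1/2$ |
| Valid bloc leads by more than $\gamma$ | $q+\gamma$ | $\max\{k:k(k+1)\gamma<2\}$ | iff $\gamma\ge1/3$ |
| Valid share exceeds $\pi$ and $\kappa$ times any rival share | $\max(\pi,\kappa q)$ | $\max\{k:\pi\sum_{i=0}^{k-1}\kappa^i<1\}$ | iff $\pi\ge1/(1+\kappa)$ |
| Valid share above $\pi$, rivals below $\pi$ | $\pi$ if $q<\pi$, else $1+q$ | $1$ | always |

*Table 1: Margin functions and their depths, for $\pi,\gamma\in(0,1)$ and $\kappa\ge1$.*

An estimator is *consistent on a class* if it converges in probability to $\beta$ at each fixed $\theta$ in the class. No uniformity is required. Estimators and lists of estimates may be randomized.

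## 3 Lower Bounds under the Plurality Rule

### 3.1 An Example without Competing Blocs

We begin with a distribution at which the election is not close. Every rival has a single member, and every invalid ratio is far from zero.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the weights are equal. Let $A\subset\mathbb N$ contain $1$ and $2$ and have natural density $\pi\in[0,1/2)$. Let $\hat\beta_n$ be any estimator that is consistent whenever $\liminf_dp_d>1/2$. Then there is a fixed $\theta$ such that:*

(a) *$\beta=0$, $O=A$, and the ratios $r_j$ for $j\notin A$ are pairwise distinct and lie in $[1,2]$. In particular, the plurality rule holds with $d_0=1$.*

(b) *For some sequence $n_k\to\infty$,*
$$\min_{n_k\le n\le2^{n_k}}P_\theta\big(|\hat\beta_n-1|<1/k\big)>1-1/k .$$

*Consequently, no estimator is consistent on $\Theta_{\rm PR}$.*

The theorem covers basis voting with any data-driven choice of the number of basis functions, the kernel and the bandwidth. Part (b) shows that the estimator concentrates at the wrong value over very long ranges of sample sizes. The confounder need not be rough, since $|u_j|\le2|\alpha_j|$. In the cosine example above, both fields are real analytic.

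The reason for the failure is that a finite sample cannot distinguish a tie from a sufficiently close near tie. A large group of nearly equal ratios looks like a majority, and the estimator must eventually follow it. With more data the group splits into singletons, but by then another such group has appeared further along the basis. This can happen infinitely often for a single confounder.

### 3.2 The General Lower Bound

For a finite list $\mathcal L$ of real numbers, write $\operatorname{dist}(\beta,\mathcal L)=\min_{x\in\mathcal L}|x-\beta|$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\sum_jv_j=\infty$. Let $\phi$ be a margin function, let $\ell<K$ be positive integers with $K\le L(\phi)$, and let $R>0$. For any sequence $\mathcal L_n$ of data-dependent lists with at most $\ell$ entries, there is a $\theta\in\Theta_\phi$ such that*
$$\liminf_{n\to\infty}P_\theta\{\operatorname{dist}(\beta,\mathcal L_n)\le R\}\le\frac{\ell}{K}.$$
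*This $\theta$ can be chosen with $\sup_j|r_j|\le K(2R+2)$ and $\inf_{j\notin O}|r_j|>0$.*

The proof builds $K$ blocs in turn, each large enough to defeat the one before. It then finds a single distribution at which the list is still obliged to cover all $K$ nominees. The theorem also restricts confidence sets, even if only pointwise coverage is required.

**Corollary 1.** *In the setting of Theorem 2, let $C_n$ be a union of at most $\ell$ intervals with $\liminf_nP_\theta(\beta\in C_n)\ge c$ for every $\theta\in\Theta_\phi$. Then for some $\theta\in\Theta_\phi$,*
$$\limsup_{n\to\infty}P_\theta\{\text{the total length of }C_n\text{ exceeds }R\}\ge c-\ell/K .$$

For the plurality rule itself, take $\phi(q)=q$, so that $K$ is arbitrary. Under the corollary's assumptions, every pointwise valid 95% interval on $\Theta_{\rm PR}$ must, at some distribution, be longer than any prescribed $R$ with probability above $0.94$ for infinitely many $n$.

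## 4 Quorum Estimator

We now attain the bound in Theorem 2. Although the data cannot confirm that a bloc is large, they eventually refute a false claim that it is large. The procedure therefore compares blocs with the known levels $t_k$.

### 4.1 Candidate Blocs

Let $\zeta(d)=\sup_s\sum_{j\le d}h_j(s)^2$, and let $M_n$ be the largest $d$ with $\zeta(d)\le n^{1/4}$. Regress $X_i$ and $Y_i$ separately on $h_1,\dots,h_{M_n}$ by least squares, obtaining coefficients $\hat\alpha_j$ and $\hat\mu_j$. Let $\hat\sigma^2$ be the mean squared residual of the second regression. By the Frisch–Waugh identity, $\hat\rho_j=\hat\mu_j/\hat\alpha_j$ is the drop-one candidate of Burman et al. (2025).

Put $\delta_n=n^{-1/9}$, and let $D_n$ be the largest $d\le M_n$ with $\min_{j\le d}|\hat\alpha_j|\ge\delta_n$. We partition $[D_n]$ into *estimated blocs* by scanning $j=1,\dots,D_n$. Index $j$ joins the first existing leader $i$ with $|\hat\rho_j-\hat\rho_i|\le\delta_n$. If there is none, $j$ becomes the leader of a new bloc. For a true bloc $B$, we write $\hat B$ for the estimated bloc containing $\min B$.

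Each estimated bloc gives one pooled estimate. Fix $\eta>0$. For an estimated bloc $B$, let $J(B)$ be the smallest $J\in[\min B,D_n]$ with
$$\frac1n\sum_{i=1}^nX_i^2-\sum_{j\le J}\hat\alpha_j^2\le\eta\sum_{j\in B\cap[J]}\hat\alpha_j^2+\delta_n, \tag{1}$$
and let $J(B)=D_n$ if there is none. Define
$$\hat I(B)=\sum_{j\in B\cap[J(B)]}\hat\alpha_j^2,\qquad \hat\beta(B)=\frac1{\hat I(B)}\sum_{j\in B\cap[J(B)]}\hat\alpha_j^2\,\hat\rho_j .$$

### 4.2 Selection by Quorum

For $B\subseteq\mathbb N$, $t\ge0$ and $D\in\mathbb N\cup\{\infty\}$, define the *onset*
$$\tau(B,t,D)=\min\{m\in\mathbb N:\ m\le D,\ \ w_d(B)\ge t+1/m\text{ for all integers }d\in[m,D]\},$$
with $\min\emptyset=\infty$. A small onset means that the bloc passes the level early and stays above it.

Suppose that $L=L(\phi)$ is finite. For $k=L,L-1,\dots,1$, select the estimated bloc with the smallest onset $\tau(\cdot,t_k,D_n)$ among those not yet selected, breaking ties by the leader. The *quorum list* consists of the estimates $\hat\beta(B)$ of the selected blocs. If fewer than $L$ blocs exist, or a step is undefined, we fill the list with zeros.

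**Theorem 3.** *Suppose that Assumption 1 holds, $L(\phi)<\infty$ and $\theta\in\Theta_\phi$. Let $I_O=\sum_{j\in O}\alpha_j^2$. Then:*

(a) *The bloc $\hat O$ is selected with probability tending to one.*

(b) *We have $\sqrt n\{\hat\beta(\hat O)-\beta\}\xrightarrow{d}N(0,\sigma^2/I_*)$ for a constant $I_*$ with $I_O/(1+\eta)\le I_*\le I_O$.*

(c) *Let $z$ be the $(1+c)/2$ standard normal quantile. The union of the intervals $\hat\beta(B)\pm z\hat\sigma\{n\hat I(B)\}^{-1/2}$ over the selected blocs has asymptotic coverage at least $c$, and its total length tends to zero in probability.*

The procedure uses neither $d_0$ nor any gap between the ratios. The quantity $\sigma^2/I_O$ is the oracle variance obtained by pooling all valid candidates with inverse-variance weights. By comparison, the asymptotic variance of a single valid drop-one candidate is at least $\sigma^2/\alpha_j^2$.

### 4.3 Comparison of the Upper and Lower Bounds

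The two bounds agree for every margin function.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\sum_jv_j=\infty$. For every margin function $\phi$, integer $\ell\ge1$ and $R>0$,*
$$\sup_{(\mathcal L_n)}\ \inf_{\theta\in\Theta_\phi}\ \liminf_{n\to\infty}P_\theta\{\operatorname{dist}(\beta,\mathcal L_n)\le R\}=\min\Big\{1,\frac{\ell}{L(\phi)}\Big\},$$
*where the supremum is over possibly randomized lists with at most $\ell$ entries, and $\ell/\infty=0$. Moreover:*

(a) *Lists with at most $\ell$ entries satisfying $\operatorname{dist}(\beta,\mathcal L_n)\xrightarrow{P}0$ throughout $\Theta_\phi$ exist if and only if $\ell\ge L(\phi)$.*

(b) *A consistent estimator on $\Theta_\phi$ exists if and only if $\phi(0)+\phi(\phi(0))\ge1$. In that case, $O$ is the only bloc $B$ with $\liminf_dw_d(B)>\phi(0)$.*

For illustration, consider the shares 35%, 25%, 20% and 20% used in the supplement of Burman et al. (2025). An analyst who knows only that the valid bloc leads by more than five percentage points needs a list of five estimates for a guarantee. An analyst who knows that 30% separates the valid bloc from its rivals needs one. Knowing only that the valid bloc is more than a hundred times as large as any rival allows no list of bounded length.

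### 4.4 Two Other Sufficient Conditions

The lower bound uses an electorate of infinite total weight and ratios that may be arbitrarily close. Removing either feature restores consistency.

**Proposition 1.** *Under Assumption 1, there is a procedure that selects one estimated bloc, equal to $\hat O$ with probability tending to one, on each of the following classes:*

(a) *the class $\Theta_\phi$, for any margin function $\phi$, when $\sum_jv_j<\infty$;*

(b) *for a known nonincreasing $g:\mathbb N\to(0,\infty)$, the class of $\theta\in\Theta_{\rm PR}$ for which some unknown $c>0$ satisfies $|r_i-r_j|\ge c\,g(j)$ whenever $i<j$ and $r_i\ne r_j$.*

*In both cases, the pooled estimate has the limit in Theorem 3(b).*

Weights such as $v_j=\alpha_j^2$ are summable. They define a different identifying assumption, under which late basis functions have little influence on the vote.

## 5 Conclusion and Discussion

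With finitely many candidates, the plurality rule gives consistent estimation under a weaker assumption than the majority rule. With an infinite basis and an unknown truncation level, it no longer does so on its own. Under our assumptions, Theorem 4 gives the exact cost for every margin rule. A consistency guarantee can be restored by a bound on $d_0$, a quorum, summable weights with a positive lead, or a known order for the gaps between ratios. The first of these is the input to basis voting, and Theorem 1 shows that the data cannot supply it.

Our lower bounds concern guarantees over a class of distributions. They do not say that failure is typical. For instance, suppose that the valid set is fixed and the invalid ratios are drawn independently from a bounded density. The Borel–Cantelli lemma then gives the gap condition of Proposition 1(b) almost surely, with $g(j)=j^{-3}$. Such a model for the ratios is an assumption beyond plurality, and our results show that some further assumption is necessary.

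The positive results are pointwise and assume that the support of the exposure is known. The sequences $M_n$ and $\delta_n$ were chosen for simple proofs, and we have not studied finite-sample performance. Choosing them well in applications remains open.

# Supplementary Material

## S1 Notation

For functions, $\|\cdot\|$ is the $L^2(f_S)$ norm. For vectors it is the Euclidean norm.

Under Assumption 2, every bounded sequence $\rho$ defines a continuous function $\mu_\rho=\sum_j\rho_j\alpha_jh_j$. We write $P_\rho$ and $E_\rho$ for the law and expectation of the data with this regression function. For any $b$, this is the law at the parameter $(b,\mu_\rho-bX)$, whose valid bloc is $\{j:\rho_j=b\}$.

Products of compact intervals carry the product topology and are compact metrizable spaces. We use the Baire category theorem in the following form: in a nonempty compact metric space, a countable intersection of dense open sets is dense.

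We say that a set $B$ *clears* $t$ if $\liminf_dw_d(B)>t$. This is equivalent to $\tau(B,t,\infty)<\infty$.

## S2 Supporting Lemmas

**Lemma S1 (Continuity).** *Suppose that Assumptions 1 and 2 hold. Fix $n$, a $[0,1]$-valued statistic $\psi$ of $n$ observations, and a product $\Omega$ of uniformly bounded compact intervals. Then $\rho\mapsto E_\rho\psi$ is continuous on $\Omega$.*

*Proof.* If $\rho'\to\rho$ coordinatewise in $\Omega$, dominated convergence gives
$$\|\mu_{\rho'}-\mu_\rho\|_\infty\le\sum_j|\rho'_j-\rho_j|\,|\alpha_j|\,\|h_j\|_\infty\to0 .$$
Let $f_\epsilon$ be the error density, and put $\omega(x)=\sup_{|y|\le x}\int|f_\epsilon(e-y)-f_\epsilon(e)|\,de$. Translation is continuous in $L^1$, so $\omega(x)\to0$ as $x\to0$. Given the locations, the exposures are the same under both laws and the outcomes are independent. Hence $|E_{\rho'}\psi-E_\rho\psi|\le n\,\omega(\|\mu_{\rho'}-\mu_\rho\|_\infty)\to0$. ∎

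For a randomized procedure, we apply the lemma to conditional probabilities given the data.

**Lemma S2 (Prescribed shares).** *Suppose that the weights are bounded and $\sum_jv_j=\infty$. If $s_1,\dots,s_K>0$ sum to one, there is a partition $A_1,\dots,A_K$ of $\mathbb N$ with $w_d(A_k)\to s_k$ for each $k$.*

*Proof.* Let $\bar v=\sup_jv_j$ and $e_k(d)=\sum_{j\in A_k\cap[d]}v_j-s_kV_d$, with $e_k(0)=0$. These quantities sum to zero over $k$. We can therefore assign each successive $j$ to a class with $e_k(j-1)\le0$. By induction, $e_k(d)\le\bar v$ for all $k$ and $d$, and so also $e_k(d)\ge-(K-1)\bar v$. Dividing by $V_d\to\infty$ proves the claim. ∎

The next lemma is a standard series regression calculation, in the manner of Newey (1997).

**Lemma S3 (Least squares coefficients).** *Suppose that Assumption 1 holds. Let $g=\sum_jg_jh_j$ be continuous and let $\chi\in\{0,1\}$. Let $\hat g$ be the vector of least squares coefficients of $g(S_i)+\chi\epsilon_i$ on $h_1,\dots,h_{M_n}$. Then $\|\hat g-(g_j)_{j\le M_n}\|=O_P(n^{-3/8})$, and for each fixed $j$,*
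$$\sqrt n(\hat g_j-g_j)=\frac{\chi}{\sqrt n}\sum_{i=1}^nh_j(S_i)\epsilon_i+o_P(1).$$
*The mean squared residual converges in probability to $\chi\sigma^2$.*

*Proof.* Since $d\le\zeta(d)<\infty$, the number $M=M_n$ is well defined for large $n$ and tends to infinity. Put $H_i=(h_j(S_i))_{j\le M}$ and $g_{>M}=g-\sum_{j\le M}g_jh_j$, and let
$$\hat G=\frac1n\sum_iH_iH_i^\top,\qquad \xi=\frac1n\sum_iH_i\{g_{>M}(S_i)+\chi\epsilon_i\}.$$
Orthonormality gives $E\hat G=I$ and $E\xi=0$. With $\|\cdot\|_F$ the Frobenius norm,
$$E\|\hat G-I\|_F^2\le\frac{\zeta(M)^2}n\le n^{-1/2},\qquad E\|\xi\|^2\le n^{-3/4}(\|g\|^2+\sigma^2).$$
Thus $\hat G$ is invertible with probability tending to one, and
$$\hat g-(g_j)_{j\le M}=\hat G^{-1}\xi=\xi+O_P(n^{-5/8})$$
in Euclidean norm. This proves the first claim.

For fixed $j$, the variable $n^{-1/2}\sum_ih_j(S_i)g_{>M}(S_i)$ has mean zero and variance at most $\|h_j\|_\infty^2\|g_{>M}\|^2\to0$. This proves the second claim. Finally, the mean squared residual equals $n^{-1}\sum_i\{g_{>M}(S_i)+\chi\epsilon_i\}^2-\xi^\top\hat G^{-1}\xi$, which is $\chi\sigma^2+o_P(1)$. ∎

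Let $\Delta_d>0$ be the smallest distance between distinct values among $\rho_1,\dots,\rho_d$, with $\Delta_d=\infty$ if they are all equal.

**Lemma S4 (Estimated blocs).** *Under Assumption 1, $D_n\to\infty$ in probability, and the event*
$$\mathcal E_n=\Big\{\max_{j\le D_n}|\hat\rho_j-\rho_j|\le\delta_n/2\Big\}$$
*has probability tending to one. On $\mathcal E_n$, the following hold for every $d\le D_n$ with $\Delta_d>2\delta_n$:*

(i) *The estimated and true partitions agree on $[d]$.*

(ii) *Every true bloc $B$ that meets $[d]$ satisfies $\hat B\supseteq B\cap[D_n]$.*

*In particular, for each fixed $d$, both statements hold with probability tending to one.*

*Proof.* The first claim follows from Lemma S3 because every $\alpha_j$ is nonzero. The same lemma shows that, with probability tending to one, $|\alpha_j|\ge\delta_n/2$ for all $j\le D_n$. Writing $\mu_j=\rho_j\alpha_j$, we then have $|\rho_j|\le2\|\mu\|/\delta_n$. Therefore
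$$\max_{j\le D_n}|\hat\rho_j-\rho_j|\le\max_{j\le D_n}\frac{|\hat\mu_j-\mu_j|+|\rho_j|\,|\hat\alpha_j-\alpha_j|}{\delta_n}=O_P(n^{-3/8}\delta_n^{-2})=o_P(\delta_n).$$

Now work on $\mathcal E_n$, with $d$ as stated. Take $i\le d$ and any $j\le D_n$ whose true bloc meets $[d]$. Then $|\hat\rho_j-\hat\rho_i|\le\delta_n$ holds if and only if $\rho_j=\rho_i$. Induction along the scan shows that the leaders in $[d]$ are exactly the minima of the true blocs meeting $[d]$. Any later member of such a bloc is within $\delta_n$ of that bloc's leader and of no earlier leader, so it joins that bloc. This gives (i) and (ii). ∎

**Lemma S5 (Estimated onsets).** *Suppose that Assumption 1 holds, and fix $t\ge0$ and $m\in\mathbb N$. With probability tending to one, the estimated blocs with $\tau(\cdot,t,D_n)\le m$ are exactly the blocs $\hat B$ for which $B$ is a true bloc with $\tau(B,t,\infty)\le m$.*

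*Proof.* For $D\ge m$, the inequality $\tau(B,t,D)\le m$ is equivalent to $w_d(B)\ge t+1/m$ for all $d\in[m,D]$. In particular, it forces $B$ to meet $[m]$.

Only finitely many true blocs meet $[m]$. For each of them with $\tau(B,t,\infty)>m$, choose $d_B\ge m$ with $w_{d_B}(B)<t+1/m$. Apply Lemma S4 with $d$ equal to the maximum of $m$ and these $d_B$.

By (i), the estimated blocs meeting $[m]$ correspond one-to-one to the true blocs meeting $[m]$, and each chosen violation also holds for $\hat B$. If instead $\tau(B,t,\infty)\le m$, then (ii) gives $w_{d'}(\hat B)\ge w_{d'}(B)\ge t+1/m$ for all $d'\in[m,D_n]$. ∎

**Lemma S6 (Levels).** *If $\theta\in\Theta_\phi$, then $O$ clears $t_1$. If some rival clears $t_k$, then $O$ clears $t_{k+1}$.*

*Proof.* We always have $\phi(q_d)\ge\phi(0)=t_1$. If a rival clears $t_k$, then $q_d\ge t_k$ for all large $d$, so $\phi(q_d)\ge t_{k+1}$ for all large $d$. Both claims now follow from $\liminf_d\{p_d-\phi(q_d)\}>0$. ∎

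## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

Let $\Omega$ be the set of sequences with $\rho_j=0$ for $j\in A$ and $\rho_j\in[1,2]$ for $j\notin A$. Let $\mathcal N\subset\Omega$ consist of the sequences with $\rho_j=1$ for all but finitely many $j\notin A$. This set is dense in $\Omega$.

For $\rho\in\mathcal N$, the law $P_\rho$ arises from a parameter with effect $1$ and $p_d\to1-\pi>1/2$. By hypothesis, $\hat\beta_n\to1$ in $P_\rho$-probability. For $k\ge1$, define
$$W_k=\bigcup_{N\ge k}\ \bigcap_{n=N}^{2^N}\big\{\rho\in\Omega:P_\rho(|\hat\beta_n-1|<1/k)>1-1/k\big\}.$$
Each $W_k$ is open by Lemma S1, and it is dense because it contains $\mathcal N$. For distinct $i,j\notin A$, the set $\{\rho\in\Omega:\rho_i\ne\rho_j\}$ is also open and dense.

By the Baire category theorem, some $\rho$ belongs to all of these sets. Take $\theta=(0,\mu_\rho)$. Membership in every $W_k$ gives (b). The valid bloc is $A\supseteq\{1,2\}$ and every rival is a singleton, so $p_d>q_d$ for all $d\ge1$. This gives (a).

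Finally, an estimator consistent on $\Theta_{\rm PR}$ would satisfy the hypothesis of the theorem. It would then fail at this $\theta\in\Theta_{\rm PR}$, a contradiction. ∎

### S3.2 Proof of Theorem 2

*Step 1 (a chain of winners).* For $x>0$, put $s_0=0$ and $s_k=\phi(s_{k-1})+x$. By induction, monotonicity and right-continuity give $s_k\downarrow t_k$ as $x\downarrow0$. Since $K\le L(\phi)$, we can choose $x$ with $s_1+\dots+s_K<1$. Increase $s_K$ so that the sum equals one. We then have
$$s_k>\phi(s_{k-1})\ge s_{k-1},\qquad k=1,\dots,K. \tag{2}$$
Let $A_1,\dots,A_K$ be the partition given by Lemma S2. Put $b_k=k(2R+2)$, and define
$$\Omega=\{\rho:\rho_j\in[b_k,b_k+1]\text{ whenever }j\in A_k\}.$$

Let $\psi_{n,k}$ be the conditional probability, given the data, that $\operatorname{dist}(b_k,\mathcal L_n)\le R$. No number is within $R$ of two different $b_k$, so
$$\sum_{k=1}^K\psi_{n,k}\le\ell . \tag{3}$$
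Suppose, for a contradiction, that every $\theta\in\Theta_\phi$ satisfying the two stated bounds on the ratios has
$$\liminf_nP_\theta\{\operatorname{dist}(\beta,\mathcal L_n)\le R\}>\ell/K. \tag{4}$$

*Step 2 (boxes).* A *box of stage $k$* is a subset of $\Omega$ obtained by fixing some coordinates and leaving the others free in their intervals, subject to two conditions:

- The fixed coordinates are those in $A_1\cup\dots\cup A_k$, together with finitely many others.
- For each $i\le k$, all but finitely many coordinates in $A_i$ are fixed at $b_i$.

Every box is nonempty and compact, and $\Omega_0=\Omega$ is a box of stage $0$. We will construct boxes $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_K$, with $\Omega_k$ of stage $k$, and integers $N_k$ such that
$$E_\rho\psi_{n,k}\ge\frac\ell K+\frac1{N_k}\qquad\text{for all }\rho\in\Omega_k\text{ and }n\ge N_k. \tag{5}$$

*Step 3 (generic points of a box).* Given $\Omega_{k-1}$, fix all of its free coordinates in $A_k$ at $b_k$. This gives a box $\Omega'\subseteq\Omega_{k-1}$ of stage $k$. Let $G\subseteq\Omega'$ be the set of points whose free coordinates are pairwise distinct. It is a countable intersection of dense open subsets of $\Omega'$. If there are no free coordinates, then $G=\Omega'$ is a single point.

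Take $\rho\in G$ and $\theta=(b_k,\mu_\rho-b_kX)$. For $i\le k$, the bloc with value $b_i$ is $A_i$ with finitely many indices removed. Every other bloc contains at most one free index, and its remaining members belong to one finite set of fixed indices. These other blocs thus have uniformly bounded size, and their shares tend to zero uniformly. It follows that
$$p_d\to s_k,\qquad q_d\to s_{k-1}.$$
Monotonicity and right-continuity give $\limsup_d\phi(q_d)\le\phi(s_{k-1})$. By (2), $\theta\in\Theta_\phi$.

Moreover, $\sup_j|r_j|\le K(2R+2)$. We have $|r_j|\ge1$ outside $A_k$, and only finitely many indices in $A_k$ are invalid, so $\inf_{j\notin O}|r_j|>0$. Hence (4) applies, and $\liminf_nE_\rho\psi_{n,k}>\ell/K$ for every $\rho\in G$.

*Step 4 (the next box).* By Lemma S1, the sets
$$F_N=\{\rho\in\Omega':E_\rho\psi_{n,k}\ge\ell/K+1/N\text{ for all }n\ge N\}$$
are closed. By Step 3, they cover $G$. If they all had empty interior in $\Omega'$, the Baire category theorem would give a point of $G$ outside every $F_N$. Therefore some $F_{N_k}$ has an interior point $\rho^*$.

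A basic neighborhood of $\rho^*$ restricts only finitely many coordinates. Fixing those coordinates at their values in $\rho^*$ gives a box $\Omega_k\subseteq F_{N_k}$ of stage $k$. This box satisfies (5), which completes the induction.

*Step 5 (contradiction).* Take $\rho\in\Omega_K$ and $n\ge\max_kN_k$. The boxes are nested, so (5) holds for every $k$. Summing over $k$ gives $\sum_kE_\rho\psi_{n,k}>\ell$, which contradicts (3). ∎

### S3.3 Proof of Corollary 1

When $C_n$ is nonempty and has total length at most $R$, let $\mathcal L_n$ consist of the midpoints of its components. Otherwise let $\mathcal L_n=\{0\}$. Then
$$P_\theta(\beta\in C_n)\le P_\theta\{\operatorname{dist}(\beta,\mathcal L_n)\le R\}+P_\theta\{\text{the total length of }C_n\text{ exceeds }R\}.$$
Take $\theta$ from Theorem 2, and pass to a subsequence along which the first term on the right tends to its lower limit. ∎

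### S3.4 Proof of Theorem 3

**(a)** Let $k^*$ be the largest $k\le L+1$ such that $O$ clears $t_k$. It exists by Lemma S6. Put $m=\tau(O,t_{k^*},\infty)<\infty$. The levels are nondecreasing, so $\tau(O,t_k,\infty)\le m$ for every $k\le k^*$.

Work on the event that the conclusion of Lemma S5 holds for this $m$ and each of $t_1,\dots,t_L$. Its probability tends to one. Suppose that $\hat O$ is never selected. At each step $k\le\min(k^*,L)$, the bloc $\hat O$ is available and has onset at most $m$. The selected bloc therefore also has onset at most $m$. By Lemma S5, it equals $\hat B_k$ for a true rival $B_k$ that clears $t_k$. These rivals are distinct, because no estimated bloc is selected twice.

If $k^*\le L$, the rival $B_{k^*}$ clears $t_{k^*}$. Lemma S6 then shows that $O$ clears $t_{k^*+1}$, contrary to the choice of $k^*$.

If $k^*=L+1$, the disjoint sets $B_1,\dots,B_L,O$ clear $t_1,\dots,t_L,t_{L+1}$ respectively. For large $d$, their shares sum to more than $t_1+\dots+t_{L+1}$. This sum is at least one by the definition of $L$, which is again a contradiction.

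**(b)** This part uses only Assumption 1 and $O\ne\emptyset$. Let $J_*$ be the smallest $J\ge\min O$ with
$$\sum_{j>J}\alpha_j^2\le\eta\sum_{j\in O\cap[J]}\alpha_j^2. \tag{6}$$
It exists because the left side tends to zero. Put $O_*=O\cap[J_*]$ and $I_*=\sum_{j\in O_*}\alpha_j^2$. Then $I_*\le I_O\le(1+\eta)I_*$.

By Lemma S4, with probability tending to one, $D_n\ge J_*$ and $\hat O\cap[J_*]=O_*$. By Lemma S3 and the boundedness of $X$, for each $J\le J_*$ the two sides of (1) with $B=\hat O$ differ from those of (6) by $O_P(n^{-1/2})$, apart from the added $\delta_n$. Since $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, we obtain $P\{J(\hat O)=J_*\}\to1$. Hence $\hat I(\hat O)\xrightarrow{P}I_*$, and with probability tending to one,
$$\hat\beta(\hat O)-\beta=\frac1{\hat I(\hat O)}\sum_{j\in O_*}\hat\alpha_j(\hat\mu_j-\beta\hat\alpha_j).$$
By linearity, $\hat\mu_j-\beta\hat\alpha_j$ is the $j$th least squares coefficient of $U(S_i)+\epsilon_i$. Since $u_j=0$ on $O_*$, Lemma S3 gives
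$$\sqrt n\{\hat\beta(\hat O)-\beta\}=\frac1{I_*\sqrt n}\sum_{i=1}^n\Big\{\sum_{j\in O_*}\alpha_jh_j(S_i)\Big\}\epsilon_i+o_P(1).$$
The summands are i.i.d. with mean zero and variance $\sigma^2I_*$. The central limit theorem proves (b).

**(c)** Lemma S3 gives $\hat\sigma\xrightarrow{P}\sigma$, so by (b) the interval for $\hat O$ has limiting coverage $c$. By (a), that interval is part of the union with probability tending to one. Every estimated bloc has $\hat I(B)\ge\delta_n^2$. The total length is therefore at most $2Lz\hat\sigma/(\sqrt n\,\delta_n)=o_P(1)$. ∎

### S3.5 Proof of Theorem 4

Write $L=L(\phi)$. If $\ell<L<\infty$, Theorem 2 with $K=L$ bounds the supremum by $\ell/L$. If $L=\infty$, Theorem 2 applies for every $K>\ell$, so the supremum is zero.

If $L<\infty$, Theorem 3 shows that the distance from $\beta$ to the quorum list tends to zero in probability at every $\theta\in\Theta_\phi$. Reporting the whole list attains the value one when $\ell\ge L$. When $\ell<L$, reporting $\ell$ of its $L$ positions chosen uniformly at random attains $\ell/L$. This proves the formula and (a).

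Taking $\ell=1$, a consistent estimator exists exactly when $L=1$, that is, when $t_1+t_2\ge1$. In that case, $O$ clears $t_1$ by Lemma S6. If a rival also cleared $t_1$, then $O$ would clear $t_2$, and the two shares would eventually sum to more than one. This proves (b). ∎

### S3.6 Proof of Proposition 1

**(a)** Select the estimated bloc of greatest total weight. Since $\phi(q)\ge q$, there is an $x>0$ with $p_d-q_d>x$ for all large $d$. Fix such a $d$ that also satisfies $\sum_{j>d}v_j<xV_d$. By Lemma S4, the estimated partition is correct on $[d]$ with probability tending to one. On that event, $\hat O$ has weight at least $p_dV_d$. Every other estimated bloc has weight at most $q_dV_d+\sum_{j>d}v_j<p_dV_d$.

**(b)** Let $D_n'$ be the largest $d\le D_n$ with $g(d)\ge\sqrt{\delta_n}$, and select the estimated bloc with the greatest share $w_{D'_n}$. We have $D'_n\to\infty$ in probability. For large $n$, we also have $\Delta_{D'_n}\ge c\sqrt{\delta_n}>2\delta_n$. By Lemma S4, with probability tending to one the partition is correct on $[D'_n]$ and $D'_n\ge d_0$. The plurality rule then shows that the selected bloc is $\hat O$.

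In both cases, the limit distribution follows from the proof of Theorem 3(b). ∎
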